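# The approximation error of approximate quantum support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate quantum support vector machine applies a trainable unitary to a $q$-qubit feature state, measures the parity and adds a bias. We ask how well it approximates a quantum support vector machine when the unitary is unrestricted. The model has about $4^q/2$ degrees of freedom, but we find a threshold at only $M=2^{q+1}$ training points. Up to scale, all kernel decision functions are reproduced exactly on every training set of at most $2^{q+1}-12$ points, and on almost every set of at most $2^{q+1}$ points. With one more point, there is an open set of separable problems that no such circuit classifies correctly. For $M\ge400\cdot2^q$, the worst-case error is $\Theta(\min\{1,\sqrt{\log(M/2^q)/2^q}\})$. We also quantify the loss of convexity. For smooth convex losses and any training set, every local minimum over the unitary group is within $\mathcal O(2^{-q/2})$ of the global one, and this rate is attained.

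## 1 Introduction

A quantum feature map can be turned into a classifier in two standard ways [1]. A *quantum support vector machine* (QSVM) estimates a kernel and solves a convex problem. The variational alternative applies a circuit $\mathcal W(\theta)$ to the feature state and measures $Z^{\otimes q}$.

Gentinetta, Thomsen, Sutter and Woerner [2] call the second model an *approximate QSVM*. They find that it scales best in their experiments, remark that the approximation improves with the number of parameters, and warn that global optimality is no longer guaranteed. However, they measure its accuracy against a noiselessly trained copy of itself. Its distance to the QSVM is not examined.

We ask how much of this distance remains when $\mathcal W$ may be any unitary. Three simple observations frame the question.

1. By Halmos's dilation [3], no error remains on $M\le2^{q-1}$ training points.
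2. With a clean ancilla, the same dilation works for every $M$. The model of [1, 2] has no ancilla.
3. The reachable observables form a manifold of dimension $4^q/2$, which suggests that about $4^q/2$ points can be fitted.

It is well known that variational classifiers are linear in feature space, so that kernel methods fit the training data at least as well [1, 4]. Their capacity has been bounded from above in terms of the observable [5]. Miyahara and Roychowdhury [6] optimize numerically over the full unitary group, and an empirical comparison with the kernel classifier appears in [7]. We are not aware of a guarantee in the converse direction that goes beyond dilation.

As for training, a single expectation value has no spurious local minima over the unitary group [8]. Poor local minima occur for shallow or underparametrized circuits [9, 10], and objectives with several observables can have spurious minima even over the full group [11]. The dynamics of overparametrized models are analyzed in [12]. We bound the depth of all local minima over the full group, with no assumption on the data.

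**Results:** Table 1 collects our findings. The error $\varepsilon$ is the largest deviation, on the training set, between a normalized QSVM and the best approximate QSVM.

| training set | result |
|---|---|
| every set with $M\le2^{q+1}-12$ | $\varepsilon=0$ |
| almost every set with $M\le2^{q+1}$ | $\varepsilon=0$ |
| an open family with $M=2^{q+1}+1$ | $\varepsilon>0$, and some point is misclassified |
| worst set with $M\ge400\cdot2^q$ | $\varepsilon=\Theta(\min\{1,\sqrt{\log(M/2^q)/2^q}\})$ |
| worst set of any size, logistic loss | the worst local minimum has excess loss $\Theta(2^{-q/2})$ |

**Table 1: Approximate QSVMs with an unrestricted unitary on $q$ qubits.**

Section 2 introduces the two models. Section 3 states the theorems and outlines the arguments. Complete proofs are given in Appendices A and B.

## 2 Support vector machines

Throughout, $D=2n=2^q$. The training states are unit vectors $\psi_1,\dots,\psi_M\in\mathbb C^D$, with density matrices $\rho_i$ and labels $y_i\in\{\pm1\}$. For Hermitian $A$ we write $h_A(\psi)=\langle\psi|A|\psi\rangle$. The operator norm is $\|A\|$ and the Hilbert–Schmidt norm is $\|A\|_F$.

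### 2.1 Quantum support vector machines

A QSVM with kernel $|\langle\psi|\psi'\rangle|^2$ has decision function $h_w$, where $w=\sum_i\alpha_iy_i\rho_i$. If $\|w\|_F=1$, its margin is $\min_iy_ih_w(\psi_i)$.

We allow arbitrary Hermitian $w$. This changes nothing, because projecting $w$ onto the span of the $\rho_i$ preserves the values $h_w(\psi_i)$ and does not increase $\|w\|_F$.

### 2.2 Approximate quantum support vector machines

An approximate QSVM outputs $\operatorname{sign}[h_S(\psi)+b]$ with $S=\mathcal W^\dagger Z^{\otimes q}\mathcal W$. As $\mathcal W$ varies, $S$ ranges over the Grassmannian

$$\mathcal G=\{S=S^\dagger:\ S^2=I,\ \operatorname{tr}S=0\},$$

which has real dimension $2n^2$. A positive factor does not change a classifier, so we define

$$\varepsilon(M,q)=\sup_{\psi_1,\dots,\psi_M}\ \sup_{\|w\|_F\le1}\ \inf_{S\in\mathcal G,\ a\ge0,\ b\in\mathbb R}\ \max_i\big|a\,h_S(\psi_i)+b-h_w(\psi_i)\big|.\tag{1}$$

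A training set is *reproducible* if for every $w$ some choice of $(S,a,b)$ makes the maximum in (1) zero.

We will need local coordinates on $\mathcal G$. Let $E_\pm$ be the eigenspaces of $S$. Linear maps $X:E_+\to E_-$, extended by zero on $E_-$, parametrize a neighborhood of $S$ through

$$e^{X-X^\dagger}S=S+(X+X^\dagger)+\tfrac12(XX^\dagger-X^\dagger X)+\mathcal O(\|X\|^3).$$

Hence $S$ is a critical point of $S'\mapsto\operatorname{tr}(AS')$ if and only if $[A,S]=0$. In that case, let $\lambda_1,\dots,\lambda_n$ and $\mu_1,\dots,\mu_n$ be the eigenvalues of $A$ on $E_+$ and $E_-$. In the corresponding eigenbases, the Hessian is

$$X\mapsto\sum_{j,k}(\mu_k-\lambda_j)\,|X_{kj}|^2.\tag{2}$$

## 3 Analytical results

### 3.1 Exact reproduction

**Theorem 1.**

(a) *Every training set with $M\le2D-12$ is reproducible.*

(b) *Haar-almost every training set with $M\le2D$ is reproducible. Here $\mathcal W$ need only act on the first $q'$ qubits, for any $1\le q'\le q$ with $M\le2^{q'+1}$.*

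(c) *For $q\ge2$, there is a nonempty open set of labeled training sets of size $2D+1$ that a QSVM separates and that no approximate QSVM classifies correctly.*

Part (a) applies to every feature map. In part (b), $\mathcal O(M^2)$ circuit parameters suffice, whatever the value of $q$.

The positive statements are topological. The vector $(h_S(\psi_i))_i$ is odd in $S$. A Borsuk–Ulam theorem for $\mathcal G$, which uses that $D$ is a power of two, forces this vector into the plane spanned by $(h_w(\psi_i))_i$ and the constants.

The difficulty is that the solution might be constant on the training set, and such useless solutions can form very large families. We classify these families by means of (2) and show that they cannot account for all solutions.

For (c), we place all states near one point. There an approximate QSVM acts like a halfspace, a convex cylinder or the complement of one. All three fail when each class contains the centroid of the other.

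### 3.2 Error beyond the threshold

**Theorem 2.**

(a) *Let $p=\max\{1,\ln(128M/D)\}$. Then $\varepsilon(M,q)\le33\sqrt{p/D}$, and this bound is achieved with scale $a=2$.*

(b) *Let $q\ge3$, $M\ge400D$ and $s=\min\{D,\lfloor\log_5(M/(80D))\rfloor\}$. There is a training set of at most $M$ points with QSVM margin at least $\frac1{200}\sqrt{s/D}$ that no approximate QSVM classifies correctly. In particular, $\varepsilon(M,q)\ge\frac1{200}\sqrt{s/D}$.*

Together with the trivial bound $\varepsilon\le1$, this gives the rate in Table 1. Because $a=2$, the decision function in (a) can be evaluated to accuracy $\eta$ with $\mathcal O(1/\eta^2)$ measurement shots.

### 3.3 Local minima

Let $\mathcal B$ be the convex set of traceless Hermitian matrices $O$ with $\|O\|\le1$. It contains $\mathcal G$. After the trace is absorbed into the bias, it also contains every QSVM with $\|w\|_F\le1$. Consider the empirical risk

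$$\hat{\mathcal R}(O,b)=\frac1M\sum_i\mathcal L\big(y_i,\,h_O(\psi_i)+b\big).$$

**Theorem 3.**

(a) *Let $\mathcal L(y,\cdot)$ be $C^2$ with $|\mathcal L'|\le L_1$ and $0\le\mathcal L''\le L_2$, where $L_1,L_2>0$. For every training set, every local minimum $(S,b)$ of $\hat{\mathcal R}$ on $\mathcal G\times\mathbb R$ satisfies*

$$\hat{\mathcal R}(S,b)\le\inf_{\mathcal B\times\mathbb R}\hat{\mathcal R}+4\sqrt{L_1L_2/D}.$$

(b) *For the logistic loss $\mathcal L(y,z)=\ln(1+e^{-yz})$, there is a training set with $M\le11D$ on which a nondegenerate local minimum lies at least $1/(11\sqrt D)$ above the minimum over $\mathcal G\times\mathbb R$.*

For the logistic loss, the largest possible excess thus lies between $\frac1{11}2^{-q/2}$ and $2\cdot2^{-q/2}$. For a parametrized circuit, (a) applies to each local minimum at which $\theta\mapsto S(\theta)\in\mathcal G$ has surjective differential.

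The upper bounds in Theorems 2 and 3 both follow from one inequality.

**Lemma 4.** *Let $S$ be a local minimum on $\mathcal G$ of $\sum_i\phi_i(h_S(\psi_i))$, where each $\phi_i$ is convex and $C^2$ near $h_S(\psi_i)$. With derivatives evaluated there, put $G=\sum_i\phi_i'\rho_i$ and $N=\max_{O\in\mathcal B}\operatorname{tr}(GO)$. Then for all $\delta\in(0,1]$ and $H\subseteq\{1,\dots,M\}$,*

$$\operatorname{tr}(GS)+(1-\delta)N\le\frac4{\delta D}\Big(|H|\,N+\sum_{i\notin H}\phi_i''\Big).\tag{3}$$

Averaging the second-order condition to compare local and global optima is an idea of Mei, Misiakiewicz, Montanari and Oliveira [13], who apply it to low-rank semidefinite programs. Exempting a set $H$ of nearly violated constraints, in combination with a barrier potential, comes from algorithmic proofs [14, 15] of Spencer's theorem [16]. This is what improves $\log M$ to $\log(M/D)$.

**Remark 5.** Theorems 1(a), 2(a) and 3(a) hold for mixed states with the same proofs. They therefore also describe a universal readout block on a few qubits of a large device, acting on the reduced states. There $D$ is small and $M\gg D$ is typical.

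## 4 Conclusion

With an unrestricted unitary, the approximate QSVM is exact up to about $2^{q+1}$ training points. Beyond that size it can make errors that no additional depth removes, although a single ancilla does. Its worst local minima have excess loss of order $2^{-q/2}$.

Three points remain open. We do not know whether the constant $12$ can be removed for large $q$. Theorem 1 does not bound the scale $a$, and hence the number of shots. For $2D<M<400D$ we only show $0<\varepsilon=\mathcal O(D^{-1/2})$.

Finally, the impossibility results in Theorems 1(c) and 2(b) hold for every ansatz on the $q$ qubits. The positive results make no claim about shallow circuits, barren plateaus or training time.

## A Rigorous analysis of exact reproduction

Dimensions are real unless stated otherwise. We use two standard facts about semialgebraic sets [17]. A set of dimension $k$ contains a smooth semialgebraic manifold of dimension $k$. For a semialgebraic map, the target splits into finitely many semialgebraic pieces over which the map is a product, so that base and fiber dimensions add.

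### A.1 A Borsuk–Ulam theorem

Cohomology has coefficients in $\mathbb F_2$. Let $t\in H^1(\mathcal G/\pm)$ be the class of the double cover defined by $S\mapsto-S$. For an open invariant set $U\subseteq\mathcal G$, let $\operatorname{ind}U$ be the largest $k$ with $t^k\ne0$ on $U/\pm$. The following properties are standard.

**(I1)** If $\operatorname{ind}U\ge k$, every continuous odd map $U\to\mathbb R^k$ has a zero. Otherwise $t$ would be pulled back from $\mathbb{RP}^{k-1}$.

**(I2)** Let $U=U_1\cup U_2$ with both parts open and invariant, and suppose there is a continuous odd map $U_2\to\{\pm1\}$. Then $\operatorname{ind}U_1\ge\operatorname{ind}U-1$. This follows from the relative cup product, since $t=0$ on $U_2/\pm$.

**(I3)** Let $\mathcal Z\subseteq U$ be relatively closed, invariant and semialgebraic, of codimension greater than $k$. If $\operatorname{ind}U\ge k$, then $\operatorname{ind}(U\setminus\mathcal Z)\ge k$. Indeed, the relative cohomology of the quotients vanishes in degree $k$ by Poincaré duality.

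**Lemma 6.** $\operatorname{ind}\mathcal G\ge2D-2$.

The real analogue, with index $D-1$, is proved in [18, 19], and versions for odd primes are in [20]. We claim no novelty for the complex case and include a proof for completeness.

*Proof.* The group $\Gamma=(\mathbb Z/2)^q$ of bit flips acts on $\mathbb C^D$ by the regular representation, and freely on $U(D)$ by left multiplication. Write $P=H^*(B\Gamma)=\mathbb F_2[t_1,\dots,t_q]$. Each single flip changes the sign of $\mathcal W^\dagger Z^{\otimes q}\mathcal W$. Therefore $t$ pulls back to the image of $\tau=t_1+\dots+t_q$ in $H^*(\Gamma\backslash U(D))$.

With $v$ running over all linear forms in $P$, we have [21]

$$\prod_v(T+v)=T^D+\sum_{j=0}^{q-1}d_jT^{2^j},\qquad\deg d_j=D-2^j.\tag{4}$$

The complex vector bundle over $B\Gamma$ associated with the regular representation has total mod 2 Chern class $\prod_v(1+v)^2$. Its nonzero Chern classes $c_i$, $i\geq 1$, are thus the $d_j^2$. By (4), $P$ is finite over $\mathbb F_2[d_0^2,\dots,d_{q-1}^2]$, so these $q$ classes form a regular sequence in any order.

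The unitary frame bundle is homotopy equivalent to $\Gamma\backslash U(D)$. Choosing one frame vector at a time presents it as a tower of sphere bundles with mod 2 Euler classes $c_D,c_{D-1},\dots,c_1$.

By induction, the cohomology of stage $k$ is a nonzero free module over $P/(c_D,\dots,c_{D-k+1})$. Indeed, if the next class is zero, the Gysin sequence gives two copies of the previous module. Otherwise the class acts injectively, and the Gysin sequence gives the quotient by it. Consequently, the kernel of $P\to H^*(\Gamma\backslash U(D))$ is $(d_0^2,\dots,d_{q-1}^2)$.

Suppose that $\tau^{2D-3}$ lies in this ideal. Since $\deg d_0^2=2D-2$, it lies in $(d_1^2,\dots,d_{q-1}^2)$. Substitute an $\mathbb F_2$-basis of the field $\mathbb F_D$ for $t_1,\dots,t_q$. Then (4) becomes $T^D+T$, so $d_1,\dots,d_{q-1}$ vanish while $\tau$ does not. This contradiction shows that $t^{2D-3}\ne0$.

Finally, a complex Grassmannian has no cohomology in odd degrees. The Gysin sequence of the double cover,

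$$0=H^{2D-3}(\mathcal G)\to H^{2D-3}(\mathcal G/\pm)\xrightarrow{\ t\ }H^{2D-2}(\mathcal G/\pm),$$

then gives $t^{2D-2}\ne0$. ∎

### A.2 Level sets of small codimension

In this subsection, $D=2n$ may be any even number. Let $V$ be an $m$-dimensional space of traceless Hermitian matrices, and let $F:\mathcal G\to V$ be the orthogonal projection.

**Lemma 7.** *Let $\mathcal M\subseteq\mathcal G$ be a smooth submanifold of codimension $\kappa$ on which $F$ is constant, and let $S\in\mathcal M$.*

(i) *If $\kappa<m$, some nonzero $A\in V$ commutes with $S$.*

(ii) *We have $\kappa\ge\min\{m,D-2\}$. Hence every fiber of $F$ has at least this codimension.*

(iii) *Suppose that $F(S)=0$ and $\kappa\le2D-13$. Then every nonzero $A\in V$ commuting with $S$ is a multiple of one of the following:*

- *type I: $uu^\dagger-vv^\dagger$, with $u,v$ orthonormal and in the same eigenspace of $S$;*
- *type II: $uu^\dagger+vv^\dagger-I/n$, with unit vectors $u\in E_+$ and $v\in E_-$.*

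*Proof.* (i) The differential of $F$ vanishes on $T_S\mathcal M$, so its rank is at most $\kappa<m$. Take $A$ orthogonal to its image.

For the other parts, let $A\in V\setminus\{0\}$ commute with $S$. The function $\operatorname{tr}(A\,\cdot)$ is critical at $S$ and constant on $\mathcal M$, so the form (2) vanishes on $T_S\mathcal M$. A subspace on which this form is definite therefore has dimension at most $\kappa$. This gives

$$\nu_\pm:=\#\{(j,k):\pm(\lambda_j-\mu_k)>0\}\le\kappa/2.\tag{5}$$

(ii) If $\kappa<m$, such an $A$ exists, and it is not scalar. Choose a number $c$ that is not an eigenvalue and has eigenvalues on both sides. Let $\alpha$ of the $\lambda_j$ and $\beta$ of the $\mu_k$ exceed $c$, so that $0<\alpha+\beta<2n$. If $\alpha\ge\beta$, then $\alpha\geq1$ and $n-\beta\ge1$, and

$$\nu_+\ge\alpha(n-\beta)\ge\alpha+(n-\beta)-1\ge n-1.$$

If $\beta\ge\alpha$, the same bound holds for $\nu_-$. Now (5) gives $\kappa\ge D-2$.

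(iii) Here $n\ge4$ and $\nu_\pm<2(n-3)$. Fewer than $4n$ pairs are unequal, so some $\mu_k=:c$ equals at least $n-3$ of the $\lambda_j$. The bounds on $\nu_\pm$ then allow at most one $\mu_k$ on each side of $c$. Thus $c$ has multiplicity at least $n-3$ on both $E_+$ and $E_-$.

Consider the $2n$ numbers $\lambda_j-c$ and $c-\mu_k$. Each positive one, paired with the eigenvalues equal to $c$ on the opposite side, contributes at least $n-3$ pairs to $\nu_+$. These contributions are disjoint. So at most one number is positive, and likewise at most one is negative.

The numbers sum to $\operatorname{tr}(SA)=0$ and do not all vanish. Hence exactly two are nonzero, and they are opposite. If both come from the same eigenspace, $\operatorname{tr}A=0$ gives type I. Otherwise it gives type II. ∎

### A.3 Justification of Theorem 1(a)

Take $V=\operatorname{span}\{\rho_i-\rho_1\}$, so that $m\le2D-13$ and $D\ge8$. Let $f$ be the projection of $w$ onto $V$. If $f=0$, then $h_w$ is constant on the training set and we take $a=0$.

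Otherwise it suffices to find $S$ such that $F(S)$ is a nonzero multiple of $f$. After replacing $S$ by $-S$ if necessary, $aS-w$ is then orthogonal to $V$ for some $a>0$. This means that $a\,h_S-h_w$ is constant on the training set.

Put $\mathcal Z=F^{-1}(0)$ and

$$\mathcal C_\pm=\{S\in\mathcal Z:\ SA=\pm A\text{ for some }A\in V\setminus\{0\}\}.$$

These sets are compact and semialgebraic, and $\mathcal C_-=-\mathcal C_+$.

**Step 1: $\mathcal C_+\cap\mathcal C_-$ has codimension at least $2D-12$.** Otherwise Lemma 7(iii) applies at one of its points $S$. There are nonzero $A_\pm\in V$ supported on $E_\pm$. Type II matrices have rank $D$, so both $A_\pm$ are of type I. Then $A_++A_-$ lies in $V$, commutes with $S$ and has rank $4$. Neither type permits this.

**Step 2: $\mathcal Z\setminus(\mathcal C_+\cup\mathcal C_-)$ has codimension at least $m$.** Otherwise it contains a smooth semialgebraic manifold $\mathcal M$ of codimension less than $m$. By Lemma 7, each $S\in\mathcal M$ commutes with a type II element of $V$, since type I would place $S$ in $\mathcal C_+\cup\mathcal C_-$.

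Let $\mathcal P$ be the set of complex 2-planes $R$ whose projector satisfies $\Pi_R-I/n\in V$, and let $r=\dim\mathcal P$. Each $S\in\mathcal M$ splits as $S_1\oplus S_2$ on $R\oplus R^\perp$ for some $R\in\mathcal P$, with both blocks traceless. We bound the dimension of the set of all such $S\in\mathcal Z$.

For $R\in\mathcal P$, let $\pi_R(A)$ be the traceless part of the compression of $A$ to $R^\perp$, and put $m_R=\dim\pi_R(V)$. Consider the map

$$\mathcal P\to\pi_R(V),\qquad R'\mapsto\pi_R(\Pi_{R'}).$$

Two planes in one fiber have compressions that differ by a scalar matrix of rank at most $4<D-2$. They therefore have the same compression $B$, and both lie in $R\oplus\operatorname{ran}B$. This space has complex dimension at most $4$, so each fiber has dimension at most $8$. Hence

$$m_R\ge r-8\qquad\text{for all }R\in\mathcal P.$$

At a point $R$ of a smooth $r$-dimensional piece of $\mathcal P$, the derivatives of $\Pi_R$ lie in $V\cap\ker\pi_R$. So $m\ge r+m_R\ge2r-8$, which implies $r-8\le D-4$.

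Now fix $R$ and $S_1$. The condition $S\in\mathcal Z$ prescribes the projection of $S_2$ onto $\pi_R(V)$. By Lemma 7(ii) in dimension $D-2$, this confines $S_2$ to a set of codimension at least $\min\{m_R,D-4\}\ge r-8$. Adding the dimensions for $R$, $S_1$ and $S_2$ gives

$$\dim\mathcal M\le r+2+2(n-1)^2-(r-8)=2n^2-(2D-12).$$

This contradicts $\operatorname{codim}\mathcal M<m$.

**Step 3: conclusion.** Lemma 6, Step 1 and (I3) show that $U=\mathcal G\setminus(\mathcal C_+\cap\mathcal C_-)$ has index at least $m$. It is the union of

$$U_1=\mathcal G\setminus(\mathcal C_+\cup\mathcal C_-)\quad\text{and}\quad U_2=\{S:\operatorname{dist}(S,\mathcal C_+)\ne\operatorname{dist}(S,\mathcal C_-)\},$$

where $U_2$ is empty if $\mathcal C_+$ is. The sign of the difference of the two distances is continuous and odd on $U_2$. So $\operatorname{ind}U_1\ge m-1$ by (I2).

Step 2 and (I3) now give $\operatorname{ind}(\mathcal G\setminus\mathcal Z)\ge m-1$. By (I1), the odd map $\mathcal G\setminus\mathcal Z\to V/\mathbb Rf$ induced by $F$ has a zero, as required. ∎

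### A.4 Justification of Theorem 1(b)

Let $\mathcal G'$ be the Grassmannian for $q'$ qubits, embedded in $\mathcal G$ by the odd map $S\mapsto S\otimes Z^{\otimes(q-q')}$. For fixed $S$ and $b$, the states with $h_S(\psi)=b$ have codimension at least one, because $S$ is not scalar. So the set

$$\{(S,b,\psi_1,\dots,\psi_M):\ S\in\mathcal G',\ h_S(\psi_i)=b\text{ for all }i\}$$

has codimension at least $M$. Project it to the space of training sets. Outside a set of lower dimension, the fiber has dimension at most $\dim\mathcal G'+1-M$. For such a training set, the set $\mathcal Z$ of those $S\in\mathcal G'$ with $h_S$ constant on the data has codimension at least $M-1$.

We may assume that $h_w$ is not constant on the data. Since $M-2\le2^{q'+1}-2$, Lemma 6 and (I3) give $\operatorname{ind}(\mathcal G'\setminus\mathcal Z)\ge M-2$. By (I1), the odd map

$$S\mapsto(h_S(\psi_i))_i\in\mathbb R^M\big/\operatorname{span}\{\mathbf 1,(h_w(\psi_i))_i\}$$

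has a zero $S\notin\mathcal Z$. Either $S$ or $-S$ reproduces $h_w$. ∎

### A.5 Justification of Theorem 1(c)

Say that $(S,b)$ *fits* a training set if $y_i(h_S(\psi_i)+b)\ge0$ for all $i$. When both labels occur, this forces $|b|\le1$. By compactness, the training sets with these labels that can be fitted form a closed set.

Fix a unit vector $e_1$ and put $\mathcal K=e_1^\perp$. As a real space, write $\mathcal K=\mathbb Rg\oplus K_+\oplus K_-$ with $\dim K_+=D-2$ and $\dim K_-=D-1$. Let $\Delta_\pm$ be the vertex set of a full-dimensional simplex in $K_\pm$ with centroid zero. Define

$$P_+=\{0\}\cup\big(\tfrac D{D-1}g+\Delta_+\big),\qquad P_-=\{g\}\cup\big(-\tfrac1Dg+\Delta_-\big).$$

These sets have $D$ and $D+1$ points. The centroid of $P_+$ is $g\in P_-$, and the centroid of $P_-$ is $0\in P_+$. The affine hull of $P_\pm$ is $\mathbb Rg\oplus K_\pm$.

For $z\in P_\pm$, give the label $\pm1$ to the state proportional to $e_1+\eta z$. We claim that this training set cannot be fitted for small $\eta>0$.

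Suppose that $(S_k,b_k)$ fits it along a sequence $\eta_k\to0$, and put $A_k=S_k+b_kI$. For $z\in\mathcal K$,

$$\langle e_1+\eta_kz|A_k|e_1+\eta_kz\rangle=\ell_k(z)+\eta_k^2\langle z|A_k|z\rangle,$$

where $\ell_k(z)=\langle e_1|A_k|e_1\rangle+2\eta_k\operatorname{Re}\langle z|A_k|e_1\rangle$ is affine. Fix a norm on affine functions, divide by $\|\ell_k\|+\eta_k^2$, and pass to a convergent subsequence. We obtain

$$f(z)=\ell(z)+\tau\langle z|A|z\rangle,\qquad\|\ell\|+\tau=1,\quad\tau\ge0,\quad A=S+bI,$$

with $f\ge0$ on $P_+$ and $f\le0$ on $P_-$.

*Case $\tau=0$.* The average of $f$ over $P_-$ equals $f(0)\ge0$, so $f$ vanishes on $P_-$. In the same way it vanishes on $P_+$. These points affinely span $\mathcal K$, so $\ell=0$, a contradiction.

*Case $\tau>0$.* Now $\|\ell_k\|=\mathcal O(\eta_k^2)$, which gives $Ae_1=0$. Hence $A=\pm2\Pi$ for a projector $\Pi$ of rank $n$, and $\ker\Pi\cap\mathcal K$ has dimension $D-2$. If $A=2\Pi$, then

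$$2\tau\operatorname*{avg}_{z\in P_-}\|\Pi z\|^2=\operatorname*{avg}_{P_-}f-f(0)\le0.$$

So $\Pi$ annihilates $\mathbb Rg\oplus K_-$, which has dimension $D$. If $A=-2\Pi$, then

$$2\tau\operatorname*{avg}_{z\in P_+}\|\Pi(z-g)\|^2=f(g)-\operatorname*{avg}_{P_+}f\le0.$$

So $\Pi$ annihilates $\mathbb Rg\oplus K_+$, which has dimension $D-1$. Both are impossible, and the claim follows.

The training sets that cannot be fitted thus form a nonempty open set. Since $2D+1\le D^2$ and pure states span the Hermitian matrices, the $\rho_i$ are linearly independent on a dense open subset of it. There some $w$ satisfies $h_w(\psi_i)=y_i$ for all $i$. ∎

**Remark 8.** The experiments in [2] use a real orthogonal $\mathcal W$. For this model, the threshold in parts (b) and (c) is $D+1$ instead of $2D$. In Section A.4, take $q'=q$ and replace Lemma 6 by the real index $D-1$ of [18, 19]. In Section A.5, take $\mathcal K=\mathbb R^{D-1}$ and $\dim K_\pm=n-1$. This uses $D+2$ points, and each affine hull has dimension $n>n-1=\dim(\ker\Pi\cap\mathcal K)$.

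## B Rigorous analysis of the error and of local minima

### B.1 Justification of Lemma 4

The first-order condition says that $G$ commutes with $S$. Let $\lambda_j$ and $\mu_k$ be its eigenvalues on $E_+$ and $E_-$. By Ky Fan's principle, $N$ is the sum of the $n$ largest eigenvalues of $G$ minus the sum of the $n$ smallest. In particular, $\lambda_j-\mu_k\le N$. Put

$$\Sigma=\sum_{j,k}\max\{0,\lambda_j-\mu_k\}.$$

By (2), the second-order condition reads

$$\sum_{j,k}(\lambda_j-\mu_k)|X_{kj}|^2\le\sum_i\phi_i''\,g_i(X)^2,\qquad g_i(X)=2\operatorname{Re}\operatorname{tr}(\rho_iX).\tag{6}$$

If $\psi_i^\pm$ are the components of $\psi_i$ in $E_\pm$, then $|g_i(X)|\le2\|\psi_i^+\|\|\psi_i^-\|\|X\|_F\le\|X\|_F$. By convexity, the same bound holds for mixed states.

Restrict (6) to matrices $X$ supported on the pairs with $\lambda_j>\mu_k$. As a real quadratic form, the left side then has trace $2\Sigma$ and eigenvalues at most $N$. Restrict further to $g_i(X)=0$ for $i\in H$, which removes at most $|H|$ dimensions. Taking traces on this subspace gives

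$$2\Sigma-|H|N\le\sum_{i\notin H}\phi_i''.\tag{7}$$

For $c\in\mathbb R$, let $\alpha(c)$ be the fraction of the $\lambda_j$ above $c$, and let $\beta(c)$ be the fraction of the $\mu_k$ at most $c$. Then $G$ has $n(1+\alpha-\beta)$ eigenvalues above $c$, and

$$\Sigma=n^2\!\int\!\alpha\beta\,dc,\qquad\operatorname{tr}(GS)=n\!\int\!(\alpha+\beta-1)\,dc,\qquad N=n\!\int\!(1-|\alpha-\beta|)\,dc.$$

The left side of (3) is therefore $n$ times the integral of

$$2\min\{\alpha,\beta\}-\delta(1-|\alpha-\beta|).$$

This integrand is at most $4\alpha\beta/\delta$. If $\max\{\alpha,\beta\}\ge\delta/2$, its first term already satisfies that bound. Otherwise it is at most $2\max\{\alpha,\beta\}-\delta<0$.

So the left side of (3) is at most $4\Sigma/(\delta n)=8\Sigma/(\delta D)$, and (7) completes the proof. ∎

### B.2 Justification of Theorem 2

**(a)** The traceless part $w_0$ of $w$ satisfies $\|w_0\|\le\|w_0\|_F\le1$, so $\pm w_0\in\mathcal B$. Define

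$$r_i=h_S(\psi_i)-\tfrac12h_{w_0}(\psi_i),\qquad T_0=\min_S\max_i|r_i|.$$

With $a=2$ and $b=\operatorname{tr}(w)/D$, the best error in (1) is $2T_0$. We may assume $T_0>0$.

For $T>T_0$, consider the potential

$$\Phi_T(S)=\sum_iz_i^p,\qquad z_i=(1-r_i^2/T^2)^{-1},$$

with $\Phi_T=\infty$ if some $|r_i|\ge T$. By compactness, $\min_S\Phi_T$ is continuous in $T$. It tends to $\infty$ as $T\downarrow T_0$ and to $M$ as $T\to\infty$. Choose $T$ such that the minimum is $2M$, and let $S$ be a minimizer.

The set $H=\{i:z_i>e\}$ has size at most $2Me^{-p}\le D/64$. Lemma 4, with $\phi_i=z_i^p$ and $\delta=1/4$, gives

$$\sum_i\phi_i'r_i=\operatorname{tr}(GS)-\tfrac12\operatorname{tr}(Gw_0)\le\operatorname{tr}(GS)+\tfrac12N\le\frac{16}D\sum_{i\notin H}\phi_i''.\tag{8}$$

Differentiation yields

$$\phi_i'r_i=2p(z_i-1)z_i^p,\qquad\phi_i''=\frac{2pz_i}{T^2}\Big[z_i^p+2(p+1)(z_i-1)z_i^p\Big].$$

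Put $Q=\sum_i(z_i-1)z_i^p$. Since $p(z-1)z^p\ge z^p-1$ for $z\ge1$, we have $pQ\ge M$, and hence $\sum_iz_i^p\le2pQ$. Using $z_i\le e$ outside $H$, inequality (8) implies

$$2pQ\le\frac{16}D\cdot\frac{2pe}{T^2}\,(4p+2)\,Q.$$

Therefore $T^2\le96ep/D$, and $2T_0<2T\le33\sqrt{p/D}$.

**(b)** Let $e_1,\dots,e_D$ be an orthonormal basis and let $\mathcal K=\operatorname{span}\{e_3,\dots,e_D\}$. As a real space, split $\mathcal K$ orthogonally into $B\le3D/s$ subspaces of dimension at most $s$. In the unit sphere of each, choose a $\frac12$-net of at most $5^s$ points. The union $\mathcal V$ of these nets satisfies

$$\max_{v\in\mathcal V}\operatorname{Re}\langle v|z\rangle\ge\frac{\|z\|}{2\sqrt B}\qquad(z\in\mathcal K).\tag{9}$$

Let $\mathcal U$ consist of $e_3,\dots,e_D$ and the normalizations of all nonzero vectors $e_j\pm v$ with $j\in\{3,4,5\}$ and $v\in\mathcal V$. Then $|\mathcal U|\le19D\cdot5^s$.

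Put $\vartheta=\frac1{100}\sqrt{s/D}$ and $\chi_y=\cos\vartheta\,e_1+y\sin\vartheta\,e_2$ for $y=\pm1$. Give the label $y$ to the states

$$\chi_y\qquad\text{and}\qquad(\chi_y\pm u)/\sqrt2\quad(u\in\mathcal U).$$

There are at most $80D\cdot5^s\le M$ of them. The matrix $w=(e_1e_2^\dagger+e_2e_1^\dagger)/\sqrt2$ has margin $\sin(2\vartheta)/(2\sqrt2)\ge\vartheta/2$.

Suppose that $(S,b)$ fits this training set, and put $A=S+bI$. Each of the states $e_1$ and $(e_1\pm u)/\sqrt2$ lies within distance $\vartheta$ of training states of both labels. Since $h_S$ is 2-Lipschitz on unit vectors, $|h_A|\le2\vartheta$ on these states. The parallelogram identity then gives

$$|h_A(u)|\le6\vartheta\qquad(u\in\mathcal U).\tag{10}$$

Average (10) over $e_3,\dots,e_D$ and use $\operatorname{tr}S=0$. This gives $|b|\le6\vartheta+2/(D-2)<0.4$. Hence $\|Az\|>0.6$ for every unit vector $z$.

On the other hand, polarizing (10) gives $|\operatorname{Re}\langle v|A|e_j\rangle|\le6\vartheta$ for $j\in\{3,4,5\}$ and $v\in\mathcal V$. By (9), $\|\Pi_{\mathcal K}Ae_j\|\le12\vartheta\sqrt B$. The span of $e_3,e_4,e_5$ contains a unit vector $z$ with $Az\perp e_1,e_2$. For this vector,

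$$\|Az\|\le12\vartheta\sqrt{3B}\le36\vartheta\sqrt{D/s}=0.36,$$

a contradiction.

Finally, an error below the margin in (1) would classify every point correctly. So $\varepsilon(M,q)\ge\vartheta/2$. ∎

### B.3 Justification of Theorem 3

**(a)** Apply Lemma 4 with $\phi_i(z)=\mathcal L(y_i,z+b)/M$ and $H=\emptyset$. We have $N\le\sum_i|\phi_i'|\le L_1$ and $\sum_i\phi_i''\le L_2$. Stationarity in $b$ gives $\sum_i\phi_i'=0$. By convexity, every $(O,b')\in\mathcal B\times\mathbb R$ satisfies

$$\hat{\mathcal R}(S,b)-\hat{\mathcal R}(O,b')\le\operatorname{tr}\big(G(S-O)\big)\le\operatorname{tr}(GS)+N\le\delta L_1+\frac{4L_2}{\delta D}.$$

Take $\delta=2\sqrt{L_2/(L_1D)}$ if this is at most one. Otherwise use $\operatorname{tr}(GS)+N\le2L_1<4\sqrt{L_1L_2/D}$.

**(b)** Fix $S\in\mathcal G$ and orthonormal bases $(u_j)$ of $E_+$ and $(v_j)$ of $E_-$. Let $r=2^{\lfloor(q-1)/2\rfloor}$, so that $r^2\le n$ and $2r\ge\sqrt D$. The training set has three parts.

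1. For $j>r$, it contains three copies each of $(u_j,+1)$ and $(v_j,-1)$.
2. For $j\le r$, it contains one copy each of $(u_j,-1)$ and $(v_j,+1)$.
3. For $j,k\le r$ and $\zeta\in\{\pm1,\pm i\}$, it contains the state $(u_j+\zeta v_k)/\sqrt2$ twice with each label.

Thus $M=6(n-r)+2r+16r^2\le11D$.

Consider $M\hat{\mathcal R}$ at $(S,0)$. On the third part $h_S=0$, and the first derivatives of the losses cancel. So $G$ is diagonal in the chosen basis, with

$$\lambda_j=-\mu_j=\begin{cases}e/(1+e),&j\le r,\\-3/(1+e),&j>r.\end{cases}$$

As $G$ commutes with $S$ and is traceless, $(S,0)$ is a critical point.

The Hessian in the variables $(X,b)$ is the form (2) plus $\sum_i\phi_i''(g_i(X)+b)^2$. In the latter sum, we keep only the third part of the data, where $\phi_i''=1/4$ and $g_i(X)=\operatorname{Re}(\bar\zeta X_{kj})$. This bounds the Hessian from below by

$$\sum_{j,k}(\mu_k-\lambda_j)|X_{kj}|^2+\sum_{j,k\le r}\big(2|X_{kj}|^2+4b^2\big).$$

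For $j,k\le r$ we have $\mu_k-\lambda_j>-2$. For all other pairs, $\mu_k-\lambda_j\ge(3-e)/(1+e)>0$. The Hessian is therefore positive definite, and $(S,0)$ is a nondegenerate local minimum.

Now reverse the sign of $S$ on the span of the $u_j$ and $v_j$ with $j\le r$. The result lies in $\mathcal G$, and the losses on the first and third parts are unchanged. Each of the $2r$ losses in the second part drops by $\ln(1+e)-\ln(1+e^{-1})=1$. The risk thus decreases by $2r/M\ge1/(11\sqrt D)$. ∎
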